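# THE EXACT SIZE OF THE BOUNDARY EFFECT IN ORDINARY SMOOTH DECONVOLUTION OVER SOBOLEV CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $[0,\infty)$, positive at zero, is observed through a known additive error. We ask how much harder it is to estimate at the endpoint than at a nearby interior point. The error is ordinary smooth of any real order $\beta\ge0$ and has a smooth positive density with regular tails away from the origin. Over local $L^2$-Sobolev classes of integer order $k$, the limiting ratio of the two minimax mean squared errors, taken over all estimators, is
$$\frac{k+\beta}{2}\prod_{i=1}^k4\sin^2\frac{(2i-1)\pi}{2(k+\beta)}.$$
It equals $2k$ at $\beta=0$ and at $\beta=k$, and is larger in between. It falls below one beyond a threshold, which is $k+\log_2(2k)+o(1)$ for large $k$. Past that threshold the endpoint is the easier place to estimate. We also find the constants for derivatives, the exact gain from a shoulder condition and, for symmetric errors, the exact loss from recording only absolute values.

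*Key words and phrases:* Deconvolution, boundary effects, minimax constant, shoulder condition, Wiener–Hopf factorization.

## 1. Introduction

In density deconvolution one observes independent copies $Y_1,\dots,Y_n$ of $Y=X+\epsilon$. The error $\epsilon$ is independent of $X$ and has a known distribution $F_\epsilon$. The density $f$ of $X$ is to be recovered from
$$f_Y(y)=\int f(y-u)\,dF_\epsilon(u).\tag{1.1}$$
The error is called ordinary smooth of order $\beta$ if its characteristic function decays like $|t|^{-\beta}$.

Much is known at interior points. For kernel estimators and optimal rates see Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991). Donoho and Low (1992) obtain rates and linear minimax risks by renormalization, Butucea and Comte (2009) study adaptation, and Butucea and Tsybakov (2008) give sharp constants for supersmooth errors.

Some applications call for the value of $f$ at the end of its support. In line transect sampling, abundance is proportional to $f(0)$, where $f$ is the density of a distance (Buckland *et al.* (1993)). With this motivation, Zhang and Karunamuni (2000, 2009) proposed boundary corrections for deconvolution; see also Lee *et al.* (2013). Remark 4 of the 2000 paper takes it as evident that truncating the support cannot make deconvolution easier. Section 5 of that paper treats the shoulder condition $f^{(1)}(0)=0$ separately. For regular ordinary smooth errors neither the boundary nor the shoulder changes the rate, so their effect has to be measured by constants. Optimal boundary constants are known for linear estimators without measurement error (Cheng *et al.* (1997), Gao (2018)). We know of no counterpart in deconvolution.

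Let $R_n(x)$ be the minimax mean squared error for $f(x)$ over a local Sobolev class of order $k$. Under the assumptions of Section 2 we prove that
$$\lim_{x\downarrow0}\lim_{n\to\infty}\frac{R_n(0)}{R_n(x)}=\rho(k,\beta):=\frac{k+\beta}{2}\prod_{i=1}^k4\sin^2\frac{(2i-1)\pi}{2(k+\beta)}.\tag{1.2}$$
Thus errors of order $0<\beta<k$ aggravate the boundary effect, errors of order $\beta>k$ relieve it, and large $\beta$ reverses it.

The risks in (1.2) are minimax over all estimators. We do not evaluate either of them in closed form. Instead we show that the two problems reduce to the same Gaussian problem, up to a scalar, and we compute the scalar. The reduction builds on the renormalization ideas of Donoho and Low (1992) and Low (1992). The scalar is the best constant in an inequality on the half-line. For integer $\beta$ it can be deduced from known results on the operator $(-1)^m d^{2m}/du^{2m}$; see Kalyabin (2004) and Lunyov (2013). For other $\beta$ the problem is nonlocal, and we solve it by Wiener–Hopf factorization.

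Section 2 gives the assumptions and the estimator. Section 3 contains the reduction and the constants, and Section 4 studies the ratio (1.2). The shoulder condition and unsigned data are treated in Section 5, and Section 6 gives examples.

## 2. The estimator

Write $\phi_g(t)=\int e^{\mathrm itu}g(u)\,du$, and let $\phi_\epsilon$ be the characteristic function of $\epsilon$. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $W^k(\Omega)$ is the $L^2$-Sobolev space of order $k$ on $\Omega$.

ASSUMPTION 1. (i) $\phi_\epsilon$ has no real zeros, and $t^\beta\phi_\epsilon(t)\to\alpha\ne0$ as $t\to\infty$, for some $\beta\ge0$.

(ii) On $\mathbb R\setminus\{0\}$ the error has a positive density $f_\epsilon$. For some even integer $N>\beta$, this density has $N$ continuous derivatives there, and $\int_{|y|>1}(f_\epsilon^{(N)})^2/f_\epsilon<\infty$.

The symmetric gamma laws $\phi_\epsilon(t)=(1+t^2)^{-\beta/2}$, $\beta>0$, satisfy this assumption; $\beta=2$ is the double exponential law. An error that is either zero or normal, each with positive probability, satisfies it with $\beta=0$.

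Fix integers $0\le l<k$. The target is $f^{(l)}(x)$, and $J$ is a set of orders $i$ for which $f^{(i)}(0)=0$ is known. We consider three problems.

I. *Interior point.* Here $x>0$, $J=\emptyset$, and the $Y_j$ are observed.

II. *Endpoint.* Here $x=0$, $J\subset\{1,\dots,k-1\}\setminus\{l\}$, and the $Y_j$ are observed.

III. *Endpoint, unsigned data.* Here $x=0$, $l=0$, $J$ is a set of odd positive integers less than $k$, $\epsilon$ is symmetric, and only the $|Y_j|$ are observed.

ASSUMPTION 2. $f_0\in W^k(0,\infty)$ is a density with $f_0(x)>0$ and $f_0^{(i)}(0)=0$ for $i\in J$.

Given $L>0$, let $\mathcal F_n$ be the set of densities $f\in W^k(0,\infty)$ such that
$$\|(f-f_0)^{(k)}\|\le L,\qquad \sup|f-f_0|\le1/\log n,\qquad f^{(i)}(0)=0\quad(i\in J).$$
Define
$$R_n=\inf_{\hat\theta}\sup_{f\in\mathcal F_n}E_f|\hat\theta-f^{(l)}(x)|^2,$$
where the infimum is over all estimators.

For a function $v$ on $[0,\infty)$, let $v^\circ$ be its extension by zero in Problems I and II, and let $v^\circ(u)=v(|u|)/2$ in Problem III. For a function given on $\mathbb R$, put $v^\circ=v$. In Problem III we attach independent random signs to the data and again call them $Y_j$. This leaves $R_n$ unchanged, because the loss is convex. In every problem the data now have density $p_f=f^\circ*F_\epsilon$. Put $p=p_{f_0}$ and
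$$m=k+\beta,\qquad\gamma=\frac{\pi}{2m},\qquad r=\frac{2k-2l-1}{2m}\in(0,1),$$
$$h=\Big\{\frac{p(x+)}{n|\alpha|^2L^2}\Big\}^{1/(2m)},\qquad\psi_n^2=L^2h^{2k-2l-1}=L^{2-2r}\Big\{\frac{p(x+)}{n|\alpha|^2}\Big\}^{r}.\tag{2.1}$$

For a real kernel $K\in C_c^\infty(\mathbb R)$, the deconvolution kernel estimator is
$$\hat f_{n,K}=\frac1{nh^{l+1}}\sum_{j=1}^ng_n\Big(\frac{Y_j-x}h\Big),\qquad g_n(u)=\frac1{2\pi}\int e^{-\mathrm itu}\frac{\phi_K(t)}{\phi_\epsilon(-t/h)}\,dt.\tag{2.2}$$
It is real valued, and its mean is $h^{-l}\int K(u)f^\circ(x+hu)\,du$.

Let $\Omega=\mathbb R$ in Problem I and $\Omega=[0,\infty)$ otherwise. Let $\mathcal P$ be the space of real functions $v$ on $\Omega$ with weak derivative $v^{(k)}\in L^2(\Omega)$ and with $v^{(i)}(0)=0$ for $i\in J$. Put $\ell(v)=v^{(l)}(0)$. Regarding monomials as functions on $\Omega$, we call $K$ *admissible* if
$$\int K\,(u^i)^\circ=0\qquad\text{for }0\le i<k,\ i\notin J\cup\{l\}.$$
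For such a kernel, Taylor's formula gives
$$\int Kv^\circ=a_K\,\ell(v)+\langle b_K,v^{(k)}\rangle,\qquad v\in\mathcal P,\tag{2.3}$$
where $a_K=\int K(u^l)^\circ/l!$ and $b_K$ is a bounded function of compact support. Since monomials are linearly independent, there are admissible kernels with $a_K=1$.

*Remark 1.* In Problem II the values of $K$ on $(-\infty,0)$ do not enter the bias. They can be chosen solely to reduce the variance. There is no such freedom at an interior point.

*Remark 2.* We impose the moment conditions directly because formula (2.1) of Zhang and Karunamuni (2000) omits, for $l\ge1$, the contribution of the jump of $f$ at zero. Indeed, $\int_{-\infty}^0K'(u)f(-hu)\,du\to K(0)f(0)$. At $x=0$ the mean of their estimator (6.4), with the Gaussian kernel, therefore tends to $(1+2/\pi)f(0)$. Nothing below relies on their expansions.

## 3. Asymptotic results

Assumptions 1 and 2 are in force from now on. Let $\Lambda$ be the Fourier multiplier $|t|^\beta$, and define
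$$\mathcal H=\{v\in\mathcal P\cap W^k(\Omega):|t|^{-\beta}\phi_{v^\circ}\in L^2\},\qquad Av=\Lambda^{-1}v^\circ.$$
We give $\mathcal H$ the inner product $[v,w]=\langle Av,Aw\rangle+\langle v^{(k)},w^{(k)}\rangle$. The risk will be governed by
$$V=\sup_{0\ne v\in\mathcal H}\frac{\ell(v)^2}{[v,v]}.\tag{3.1}$$
This is positive: take a smooth $v$ of compact support that equals $u^l$ near zero and whose moments of order less than $N$ vanish.

In $L^2(\mathbb R)\oplus L^2(\Omega)\oplus\mathbb R$ consider the subspaces
$$\mathcal K=\{(\Lambda K,b_K,a_K):K\text{ admissible}\},\qquad\mathcal G=\{(Av,-v^{(k)},-\ell(v)):v\in\mathcal H\}.$$

LEMMA 1. *We have $\mathcal K^\perp=\mathcal G$. The space $\mathcal H$ is complete and $\ell$ is bounded on it. Every $(w,b,a)\in\mathcal G^\perp$ is a limit of elements of $\mathcal K$ with $a_K=a$.*

PROOF. Since $\langle\Lambda K,Av\rangle=\int Kv^\circ$, (2.3) gives $\mathcal G\subset\mathcal K^\perp$.

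Conversely, let $(g,-y,-a)\perp\mathcal K$, and choose $v\in\mathcal P$ with $v^{(k)}=y$ and $\ell(v)=a$. The tempered distribution $\Lambda g-v^\circ$ annihilates all admissible kernels. It is therefore a linear combination of the $(u^i)^\circ$ with $i<k$, $i\notin J\cup\{l\}$. After adding that polynomial to $v$, we have $v^\circ=\Lambda g$. Hence $\phi_{v^\circ}=|t|^\beta\phi_g$ is square integrable on $|t|\le1$. It is also square integrable on $|t|>1$, because $t^k\phi_{v^\circ}$ is an $L^2$ function plus a polynomial of degree less than $k$. So $v\in W^k(\Omega)$ and $Av=g$, which proves $\mathcal K^\perp=\mathcal G$.

Formula (2.3) with $a_K=1$ shows that $\ell$ is bounded. As $\mathcal G$ is closed, $\mathcal H$ is complete. Finally, $\mathcal K$ is dense in $\mathcal G^\perp$, and the last coordinate can be matched exactly by adding a small multiple of a fixed admissible kernel with $a_K=1$. ∎

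LEMMA 2. *Let $\mathcal D$ be the set of $v\in\mathcal H$ such that $v^\circ=F^{(N)}$ for some $F\in W^N(\mathbb R)$ of compact support. Then $\mathcal D$ is dense in $\mathcal H$.*

PROOF. We prove density for the norm $\|Av\|+\|v\|_{W^k(\Omega)}$. A dense subspace meets every closed subspace of finite codimension densely, so we may take $J=\emptyset$.

For $0<\eta\le1$, let $\Gamma_\eta$ be convolution with $\eta e^{-\eta u}1_{u>0}$ in Problems I and II, and with $\frac\eta2e^{-\eta|u|}$ in Problem III. It maps functions of the form $v^\circ$ to functions of that form. On $L^2$ it is a contraction that tends strongly to zero as $\eta\to0$. Also $\|(\Gamma_\eta g)'\|\le\eta\|g\|$, and in the two cases respectively
$$(\Gamma_\eta g)'=\eta(g-\Gamma_\eta g),\qquad(\Gamma_\eta g)''=\eta^2(\Gamma_\eta g-g).$$
By induction, $\Gamma_\eta$ is uniformly bounded on $W^k(\Omega)$ and tends strongly to zero there. It commutes with $\Lambda$, so $(1-\Gamma_\eta)^Nv^\circ\to v^\circ$ in the required norm.

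The multiplier of $1-\Gamma_\eta$ is $t/(t+\mathrm i\eta)$ or $t^2/(t^2+\eta^2)$. Hence $(1-\Gamma_\eta)^Nv^\circ=F^{(N)}$, where $F\in W^N(\mathbb R)$ and $F|_\Omega\in W^{N+k}(\Omega)$. The function $F$ vanishes on the negative axis in Problem II and is even in Problem III. Multiply it by smooth even cutoffs $\chi(u/R)$ and let $R\to\infty$. The products converge to $F$ in both Sobolev spaces. This suffices, since $\|\Lambda^{-1}F^{(N)}\|\le C\|F\|_{W^N}$ for every $F\in W^N(\mathbb R)$. ∎

The next lemma shows that the three problems differ only through $V$. Let
$$\nu(dz)=\pi^{-1}\sin(\pi r)\,z^{-r}dz\quad(z>0),\qquad\text{so that}\quad\int\frac{\nu(dz)}{\lambda+z}=\lambda^{-r}.$$
For a positive integer $q$, put $z_i=(1+1/q)^i$, $I_i=[z_i,z_{i+1})$ and $\nu_i=\nu(I_i)$, where $-q^2\le i<q^2$.

LEMMA 3. *For each $q$ there are $v_i\in\mathcal H$, $b_i,b_+\in L^2(\Omega)$ and $w_-\in L^2(\mathbb R)$ with the following properties.*

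(a) *The $Av_i$ are orthonormal, the $v_i^{(k)}$ are orthogonal, $\|v_i^{(k)}\|^2\le z_{i+1}$, and $\ell(v_i)=(V\nu_i)^{1/2}$.*

(b) *The $b_i$ are orthogonal, $\|b_i\|^2\le1/z_i$, and $(Av_i,b_i,0)\in\mathcal G^\perp$.*

(c) *$(w_-,\,-b_+-\sum(V\nu_i)^{1/2}b_i,\,1)\in\mathcal G^\perp$, and $\|w_-\|+\|b_+\|\to0$ as $q\to\infty$.*

PROOF. Write $\ell(v)=[e,v]$ and $\langle Av,Aw\rangle=[Sv,w]$. The operator $S$ is self-adjoint and $0\le S\le1$. Neither $0$ nor $1$ is an eigenvalue, because $A$ is injective and $\mathcal H$ contains no nonzero polynomial. So $Z=S^{-1}-1$ has a spectral resolution $\Pi$ on $(0,\infty)$. With $\mu(dz)=(1+z)[\Pi(dz)e,e]$ we obtain, for $\lambda>0$,
$$V(\lambda):=\sup_v\frac{\ell(v)^2}{\lambda\|Av\|^2+\|v^{(k)}\|^2}=[(\lambda S+1-S)^{-1}e,e]=\int\frac{\mu(dz)}{\lambda+z}.$$
The dilation $v\mapsto v(a\,\cdot)$, $a>0$, maps $\mathcal H$ onto itself. It multiplies $\ell(v)^2$, $\|Av\|^2$ and $\|v^{(k)}\|^2$ by $a^{2l}$, $a^{-2\beta-1}$ and $a^{2k-1}$. Therefore
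$$V(\lambda)=\lambda^{-r}V,\tag{3.2}$$
and uniqueness of the Stieltjes transform gives $\mu=V\nu$.

Let $I_-$ and $I_+$ be the parts of $(0,\infty)$ below and above $\bigcup I_i$. Set
$$v_i=\mu(I_i)^{-1/2}(1+Z)\Pi(I_i)e,\qquad b_i=(Z^{-1}v_i)^{(k)},$$
$$w_-=A(1+Z)\Pi(I_-)e,\qquad b_+=\{(1+Z^{-1})\Pi(I_+)e\}^{(k)}.$$
The forms $\langle Av,Aw\rangle$ and $\langle v^{(k)},w^{(k)}\rangle$ are represented by $(1+Z)^{-1}$ and $Z(1+Z)^{-1}$. This gives the orthogonality statements, $\|Av_i\|=1$ and $\ell(v_i)=\mu(I_i)^{1/2}$. It also shows that $\|v_i^{(k)}\|^2$ and $\|b_i\|^2$ are the $\mu$-averages of $z$ and $1/z$ over $I_i$. For $v\in\mathcal H$,
$$\langle Av_i,Av\rangle=\langle b_i,v^{(k)}\rangle=\mu(I_i)^{-1/2}[\Pi(I_i)e,v],$$
$$\langle w_-,Av\rangle=[\Pi(I_-)e,v],\qquad\langle b_+,v^{(k)}\rangle=[\Pi(I_+)e,v].$$
Since the projections sum to the identity, both triples lie in $\mathcal G^\perp$. Finally, $\|w_-\|^2=\mu(I_-)$ and $\|b_+\|^2=\int_{I_+}z^{-1}d\mu$ tend to zero, because $0<r<1$. ∎

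We now return to the sample. Parametrize $f\in\mathcal F_n$ by
$$f(y)=f_0(y)+Lh^{k-1/2}v\Big(\frac{y-x}h\Big).\tag{3.3}$$
In Problem I, continue $v$ to the left of $-x/h$ by its Taylor polynomial of degree $k-1$. Then $v\in\mathcal P$, $\|v^{(k)}\|\le1$, and $f^{(l)}(x)=f_0^{(l)}(x)+\psi_n\ell(v)$. Put
$$T_n(K)=(\hat f_{n,K}-E_{f_0}\hat f_{n,K})/\psi_n.$$

LEMMA 4. (a) *For large $n$, $E_fT_n(K)=\int Kv^\circ$ for all $f\in\mathcal F_n$. Along any sequence $f_n\in\mathcal F_n$, finitely many centred statistics $T_n(K_i)$ are jointly asymptotically normal, and their covariances tend to $\langle\Lambda K_i,\Lambda K_j\rangle_*$. Here $\langle\cdot,\cdot\rangle_*$ is an inner product on $L^2(\mathbb R)$ that is dominated by the usual one and agrees with it on $A\mathcal H$.*

(b) *Let $v=\sum\theta_i\tilde v_i$ in (3.3), with finitely many $\tilde v_i\in\mathcal D$ and $\theta$ in a bounded set. For large $n$ this defines a family of densities. It is locally asymptotically normal with information matrix $(\langle A\tilde v_i,A\tilde v_j\rangle)$.*

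PROOF. We have $p=P(\epsilon=0)f_0^\circ+f_0^\circ*f_\epsilon$, and the second term is continuous and positive. Thus $p$ is bounded, and it is bounded away from zero on compact sets. Moreover $p(x+hu)/p(x+)\to\omega(u)$, where $\omega=1$ on $u>0$ and $\omega$ is a constant in $(0,1]$ on $u<0$.

Let $U$ be the unitary multiplier equal to $\alpha/|\alpha|$ for $t>0$ and to its conjugate for $t<0$. Define $\langle w_1,w_2\rangle_*=\int\omega\,Uw_1\,Uw_2$. We have $\omega\equiv1$ except in Problem II with $\beta=0$. In that case $U$ is the identity and $Av=v^\circ$ vanishes on $u<0$. So $\omega\,UAv=UAv$ in all cases.

(a) The mean follows from (2.2) and (3.3). By (2.1), $T_n(K)$ is, up to a constant, the sum of the variables
$$\{nh\,p(x+)\}^{-1/2}\,|\alpha|h^\beta g_n((Y_j-x)/h).$$
Since $1/|\phi_\epsilon(t)|\le C(1+|t|)^\beta$, the functions $|\alpha|h^\beta g_n$ are uniformly bounded, and by dominated convergence they tend to $U\Lambda K$ in $L^2$. Also $\sup|p_f-p|\le1/\log n$ and $E_fh^\beta g_n((Y_1-x)/h)=O(h)$. These facts give the covariances. Lindeberg's condition holds because $nh\to\infty$.

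(b) The perturbation of $f_0$ integrates to zero and is bounded in absolute value by $Ch^{k-1/2}f_0$. So we obtain densities, and $p_f=p+\sum\theta_i\Delta_i$ with $\sup|\Delta_i/p|\to0$. Write
$$\Delta_i(x+hu)=L|\alpha|h^{m-1/2}D_i(u).$$
The Fourier transform of $D_i$ is $\phi_{\tilde v_i^\circ}(t)\phi_\epsilon(t/h)/(|\alpha|h^\beta)$. As $|\phi_\epsilon(t)|\le C|t|^{-\beta}$, we have $D_i\to UA\tilde v_i$ in $L^2$. Hence
$$n\int_{|y-x|\le2}\frac{\Delta_i\Delta_j}p=\int_{|u|\le2/h}D_iD_j\frac{p(x+)}{p(x+hu)}\,du\to\langle A\tilde v_i,A\tilde v_j\rangle.$$

For $|y-x|>2$, write $\tilde v_i^\circ=F^{(N)}$ and integrate by parts to get
$$\Delta_i(y)=Lh^{k+N-1/2}\int F\Big(\frac{u-x}h\Big)f_\epsilon^{(N)}(y-u)\,du.$$
On the support of the first factor, $f_0^\circ$ is bounded away from zero. Apply the Cauchy–Schwarz inequality with weight $f_0^\circ(u)f_\epsilon(y-u)$, whose integral in $u$ is at most $p(y)$. By Assumption 1(ii),
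$$n\int_{|y-x|>2}\Delta_i^2/p\le Cnh^{2k+2N}=O(h^{2N-2\beta})\to0.$$
The scores $\Delta_i/p$ are thus centred and uniformly small, and $n$ times their covariance matrix has the stated limit. A second order expansion of the log likelihood ratio completes the proof. ∎

THEOREM 1. *Under Assumptions 1 and 2, there is a number $\kappa(r)\in[0.8,1]$, depending only on $r$, such that in each of Problems I, II and III*
$$\lim_{n\to\infty}R_n/\psi_n^2=\kappa(r)V.\tag{3.4}$$
*Moreover, for each $\eta>0$ there is an admissible kernel with*
$$\limsup_{n\to\infty}\ \psi_n^{-2}\sup_{f\in\mathcal F_n}E_f|\hat f_{n,K}-f^{(l)}(x)|^2\le V+\eta.\tag{3.5}$$

PROOF. *A Gaussian problem.* Let $\kappa_q(\lambda)$ be the minimax mean squared error for estimating $\sum\nu_i^{1/2}\theta_i$ from one observation of $N(\theta,I)$, when
$$\theta\in\Theta(\lambda)=\Big\{\theta:\sum z_i\theta_i^2\le\lambda\Big\}.$$
Put $\kappa_q=\kappa_q(1)$; it depends only on $q$ and $r$. By rescaling, $\kappa_q(\lambda)/\lambda$ is the minimax risk on $\Theta(1)$ with noise variance $1/\lambda$, so it is nonincreasing in $\lambda$.

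The minimax affine risk on $\Theta(1)$ is
$$\min_w\sum\{w_i^2+(\nu_i^{1/2}-w_i)^2/z_i\}=\sum\frac{\nu_i}{1+z_i},$$
which tends to $1$ as $q\to\infty$. For a linear functional on a convex set in Gaussian noise, the minimax affine mean squared error is at most $1.25$ times the minimax mean squared error (Donoho (1994)). All limit points of $\kappa_q$ therefore lie in $[0.8,1]$.

*Lower bound.* Let $\lambda=(1+1/q)^{-2}$. By Lemma 2, approximate the $v_i$ of Lemma 3 by $\tilde v_i\in\mathcal D$. If the approximation is close enough, Lemma 3(a) gives $\|\sum\theta_i\tilde v_i^{(k)}\|\le1$ on $\Theta(\lambda)$. The family in Lemma 4(b) then lies in $\mathcal F_n$ for large $n$.

By the asymptotic minimax theorem (Le Cam (1986)), $\liminf R_n/\psi_n^2$ is at least the minimax risk for $\sum\theta_i\ell(\tilde v_i)$, $\theta\in\Theta(\lambda)$, in the limiting Gaussian shift. Let $\tilde v_i\to v_i$. The Gaussian laws converge to $N(\theta,I)$ in total variation, uniformly in $\theta$, and estimators may be truncated to a bounded interval. Hence
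$$\liminf_nR_n/\psi_n^2\ge V\kappa_q(\lambda)\ge(1+1/q)^{-2}V\kappa_q.\tag{3.6}$$

*Upper bound.* Let $\lambda=1+1/q$. Let $\delta$ be the Bayes rule for a least favourable prior on the compact set $\Theta(\lambda)$. It is minimax, bounded and continuous. By Lemma 1, choose admissible kernels $K_i$ and $K_-$, with $a_{K_i}=0$ and $a_{K_-}=1$, whose triples are within $\eta$ of those in Lemma 3(b) and (c). Estimate $f^{(l)}(x)$ by $f_0^{(l)}(x)+\psi_n\hat\ell$, where
$$\hat\ell=T_n(K_-)+V^{1/2}\,\delta\big((T_n(K_i))_i\big).$$

Put $\theta_i=E_fT_n(K_i)=\langle b_{K_i},v^{(k)}\rangle$. Bessel's inequality gives $\sum z_i\langle b_i,v^{(k)}\rangle^2\le1$. So, if $\eta$ is small, $\theta\in\Theta(\lambda)$ for every $f\in\mathcal F_n$. By (2.3),
$$\Big|\ell(v)-E_fT_n(K_-)-V^{1/2}\sum\nu_i^{1/2}\theta_i\Big|\le\|b_+\|+C_q\eta.$$
Take any sequence $f_n\in\mathcal F_n$, and pass to a subsequence along which $\theta$ converges. By Lemma 4(a), $(T_n(K_i))_i$ has a normal limit whose covariance matrix tends to $I$ as $\eta\to0$. The limiting standard deviation of $T_n(K_-)$ is at most $\|w_-\|+\eta$. Using Minkowski's inequality and then letting $\eta\to0$, we get
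$$\limsup_nR_n^{1/2}/\psi_n\le\{(1+1/q)V\kappa_q\}^{1/2}+\|w_-\|+\|b_+\|.\tag{3.7}$$

Let $q\to\infty$ in (3.6) and (3.7). Then
$$V\limsup_q\kappa_q\le\liminf_nR_n/\psi_n^2\le\limsup_nR_n/\psi_n^2\le V\liminf_q\kappa_q.$$
So $\kappa(r)=\lim\kappa_q$ exists and (3.4) holds.

*Kernel estimators.* Suppose $K$ is admissible and $a_K=1$. Since $b_K$ has compact support and $f_0^{(k)}\in L^2$, the bias under $f_0$ is
$$h^{k-l}\int b_K(u)f_0^{(k)}(x+hu)\,du=o(\psi_n).$$
By Lemma 4(a), the left side of (3.5) is then at most $\|\Lambda K\|^2+\|b_K\|^2$. The triple $(Ae,-e^{(k)},1)$ belongs to $\mathcal G^\perp$, and $\|Ae\|^2+\|e^{(k)}\|^2=V$. Lemma 1 now gives (3.5). ∎

It remains to compute $V$. We shall use
$$\int_0^\infty\frac{t^{z-1}}{1+t^{2m}}\,dt=\frac{\gamma}{\sin\gamma z},\qquad0<\operatorname{Re}z<2m.\tag{3.8}$$
Let $c_0=1$ and $c_j=\prod_{i=1}^j\cot(i\gamma)$.

LEMMA 5. *Consider Problem II with $J=\emptyset$, and let $\tau_0,\dots,\tau_{k-1}$ be real. The minimum of $[v,v]$ over $v\in\mathcal H$ with $v^{(k-1-j)}(0)=\tau_j$, $0\le j<k$, equals $\sum_{i,j<k}G_{ij}\tau_i\tau_j$, where*
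$$G_{ij}=\frac{c_ic_j}{\sin((i+j+1)\gamma)}.\tag{3.9}$$

PROOF. *Step 1: factorization.* For $\operatorname{Re}s>0$ put
$$M(s)=\exp\Big\{-\frac1\pi\int_0^\infty\frac{s}{s^2+t^2}\log(1+t^{-2m})\,dt\Big\}.$$
This is the outer function with $|M(\mathrm it)|^2=(1+|t|^{-2m})^{-1}$. Comparing Poisson integrals gives $|M(s)|\le\min(1,|s|^m)$.

By (3.8) and integration by parts, $\log(1+t^{-2m})$ has Mellin transform $\pi/(z\sin\gamma z)$. Fubini's theorem and Mellin inversion then give
$$-\log M(s)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/2}\frac{\pi s^{-z}}{2z\sin(\gamma z)\cos(\pi z/2)}\,dz.$$
The integral converges for $|\arg s|<\pi/2+\gamma$, so $M$ is continuous on the closed right half-plane. Move the contour to $\operatorname{Re}z=2k-\frac12<2m$, crossing the poles $1,3,\dots,2k-1$. Uniformly in that half-plane, as $s\to\infty$,
$$M(s)=\Phi(-1/s)+O(|s|^{1/2-2k}),\qquad\Phi(w)=\exp\sum_{a=1}^k\frac{(-1)^{a-1}w^{2a-1}}{(2a-1)\sin((2a-1)\gamma)}.\tag{3.10}$$

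Write $\Phi(w)=\sum d_jw^j$. We have $\Phi(w)\Phi(-w)=1$, and the arctangent series gives
$$(1-\mathrm iw)\Phi(e^{\mathrm i\gamma}w)=(1+\mathrm iw)\Phi(e^{-\mathrm i\gamma}w)+O(w^{2k}).$$
Comparing coefficients, $d_j\sin(j\gamma)=d_{j-1}\cos((j-1)\gamma)$ for $1\le j\le2k-1$. Thus
$$d_{j+1}=c_j/\sin((j+1)\gamma),\qquad0\le j\le2k-2.\tag{3.11}$$
For integer $m$ these are the classical Butterworth filter coefficients.

*Step 2: the minimizer.* Let $P(s)=\sum\tau_js^j$, and let $H^2$ be the Hardy space of the right half-plane. For $v$ as in the lemma, put $F(s)=s^k\int_0^\infty e^{-su}v(u)\,du$. Then $F-P\in H^2$ is the Laplace transform of $v^{(k)}$. With all functions evaluated at $s=\mathrm it$,
$$[v,v]=\frac1{2\pi}\int\{|t|^{-2m}|F|^2+|F-P|^2\}\,dt.\tag{3.12}$$

Let $Q$ be the polynomial part of $P(s)\Phi(1/s)$. By Step 1, both $s^{-k}MQ$ and $MQ-P$ are $O(1/(1+|s|))$ in the right half-plane, so they lie in $H^2$. Also $|t|^{-m}MQ\in L^2$. Hence $F=MQ$ corresponds to some $v_P\in\mathcal H$ with the prescribed derivatives.

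Let $v_1\in\mathcal H$ have vanishing derivatives of orders $0,\dots,k-1$ at zero, and let $F_1\in H^2$ correspond to it. By (3.12),
$$[v_P,v_1]=\frac1{2\pi}\int(Q-P\overline M)\,\overline{(F_1/M)}\,dt.$$
Smirnov's theorem states that the quotient of an $H^2$ function by a bounded outer function lies in $H^2$ if its boundary values lie in $L^2$ (Garnett (1981), Chapter II). So $F_1/M\in H^2$. The other factor is the boundary value of $Q(s)-P(s)M(-s)$, which is analytic and $O(1/(1+|s|))$ in the left half-plane. The Hardy spaces of the two half-planes are orthogonal. Hence $[v_P,v_1]=0$, and $v_P$ is the minimizer.

*Step 3: the minimum.* For $F=MQ$, the integrand in (3.12) equals
$$|Q|^2-|P|^2+2\operatorname{Re}\{(P(s)-M(s)Q(s))P(-s)\}.$$
By (3.10), the expression in braces is a polynomial plus a function $\Psi(s)=\xi/s+O(|s|^{-3/2})$, with $\xi$ real. The function $\Psi$ is analytic in the right half-plane and continuous on its closure. The integrand and $\operatorname{Re}\Psi(\mathrm it)$ are both integrable, so the polynomial terms cancel. Cauchy's theorem on large half-discs gives $\int\operatorname{Re}\Psi(\mathrm it)\,dt=\pi\xi$. The minimum is therefore $\xi$.

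To find $\xi$, let $Q_i$ be the unique polynomial for which $B_i(s)=s^i-\Phi(-1/s)Q_i(s)$ is $O(1/s)$. Then $Q=\sum\tau_iQ_i$. Define numbers $G_{ij}$ by
$$B_i(s)=\sum_{j\ge0}(-1)^jG_{ij}s^{-1-j},$$
so that $\xi=\sum G_{ij}\tau_i\tau_j$. We have $B_0=1-\Phi(-1/s)$, and uniqueness gives $B_{i+1}=sB_i-G_{i0}\Phi(-1/s)$. Hence
$$G_{0j}=d_{j+1},\qquad G_{i+1,j}+G_{i,j+1}=G_{i0}G_{0j}.$$
For $i+j\le2k-2$, these relations determine $G_{ij}$ from $d_1,\dots,d_{2k-1}$. The numbers (3.9) satisfy them, by (3.11) and the identity $\cot a+\cot b=\sin(a+b)/(\sin a\sin b)$. ∎

THEOREM 2. *Under Assumptions 1 and 2, (3.4) holds in Problem I with $V=V_0:=1/(2m\sin\pi r)$. In Problem II it holds with*
$$\frac V{V_0}=2m\sin^2(\pi r)\prod_{i=1}^{k-1-l}\tan^2(i\gamma)\prod_{\substack{0\le a<k\\a\notin J\cup\{l\}}}\frac{\sin^2((2k-1-l-a)\gamma)}{\sin^2((a-l)\gamma)}.\tag{3.13}$$

PROOF. In Problem I, the Cauchy–Schwarz inequality in the Fourier domain gives $V=\pi^{-1}\int_0^\infty t^{2l+2\beta}(1+t^{2m})^{-1}dt$. This equals $V_0$ by (3.8).

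In Problem II, let $j=k-1-l$, and delete from $(G_{ii'})_{i,i'<k}$ the rows and columns with indices $k-1-a$, $a\in J$. By Lemma 5, $1/V$ is the Schur complement of the remaining matrix at the entry $(j,j)$. Cauchy's determinant formula, in trigonometric form, is
$$\det\Big(\frac1{\sin(x_i+x_{i'})}\Big)=\frac{\prod_{i<i'}\sin^2(x_i-x_{i'})}{\prod_{i,i'}\sin(x_i+x_{i'})}.$$
The Schur complement of such a matrix at $(j,j)$ is therefore
$$\frac1{\sin2x_j}\prod_{i\ne j}\frac{\sin^2(x_i-x_j)}{\sin^2(x_i+x_j)}.\tag{3.14}$$
Take $x_i=(i+\frac12)\gamma$, so that $2x_j=\pi r$, and multiply by $c_j^2$. This gives $1/V$, and (3.13) follows. ∎

*Remark 3.* The proof uses both the quadratic form of the smoothness constraint and invariance under dilation. It does not give the constants for Hölder classes, where the rate is different, or for the moving points $x=ch$, $0<c<\infty$.

## 4. The size of the boundary effect

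In this section $l=0$ and $J=\emptyset$. We write $R_n(0)$ and $R_n(x)$ for the risks in Problems II and I. They refer to the same class $\mathcal F_n$.

THEOREM 3. *Let Assumption 1 hold, and let $f_0\in W^k(0,\infty)$ be a density with $f_0(0)>0$. Then (1.2) holds, and $\rho$ has the following properties.*

(a) *$\rho(k,0)=\rho(k,k)=2k$, and $\rho(k,\beta)>2k$ for $0<\beta<k$.*

(b) *On $[k,\infty)$, $\rho(k,\cdot)$ decreases strictly to zero. There is thus a unique $\beta_k$ with $\rho(k,\beta_k)=1$, and $\rho(k,\beta)<1$ if and only if $\beta>\beta_k$.*

(c) *As $k\to\infty$, $\beta_k=k+\log_2(2k)+O(k^{-1}\log^2k)$.*

(d) *If $k\to\infty$ and $\beta/k\to b\in(0,\infty)$, then*
$$\frac{\log\rho(k,\beta)}{k+\beta}\to\frac2\pi\int_0^{\pi/(1+b)}\log(2\sin u)\,du.$$
*The limit is positive for $b<1$ and negative for $b>1$.*

PROOF. For small $x>0$, Theorem 1 shows that $R_n(0)/R_n(x)$ tends to $(V/V_0)\{p(0+)/p(x)\}^r$, since $\kappa(r)$ cancels. The last factor tends to one as $x\downarrow0$. By (3.13),
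$$\Big(\frac V{2mV_0}\Big)^{1/2}=\frac{\prod_{i=1}^{2k-1}\sin(i\gamma)}{\prod_{i=1}^{k-1}\sin(i\gamma)\cos(i\gamma)}=2^{k-1}\prod_{i=1}^k\sin((2i-1)\gamma).$$
This proves (1.2).

Factorizing $z^k+1$ and setting $z=1$ gives $\prod_{i=1}^k2\sin((2i-1)\pi/(2k))=2$. The same identity with $2k$ in place of $k$ gives, by symmetry, $\prod_{i=1}^k4\sin^2((2i-1)\pi/(4k))=2$. Hence $\rho(k,0)=\rho(k,k)=2k$.

Put $u_i=(2i-1)\gamma$. As a function of $\gamma\in(0,\pi/(2k)]$,
$$\log\rho=\log\frac\pi{4\gamma}+2\sum_{i=1}^k\log(2\sin u_i)\tag{4.1}$$
has second derivative $\gamma^{-2}-2\sum(2i-1)^2/\sin^2u_i<0$. It takes equal values at $\pi/(4k)$ and $\pi/(2k)$, and it tends to $-\infty$ as $\gamma\to0$. Strict concavity gives (a) and (b).

The $u_i$ are the midpoints of a partition of $[0,\pi k/m]$ with mesh $\pi/m$. Since $\int_0^{\pi/2}u\cot u\,du=\frac\pi2\log2$, we have, uniformly for $k\le\beta\le2k$,
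$$\frac{\partial\log\rho}{\partial\beta}=\frac1m-\frac2m\sum_{i=1}^ku_i\cot u_i=-\log2+O\Big(\frac{1+\beta-k}k\Big).$$
Integrating from $\beta=k$ gives (c).

The limit in (d) follows by reading (4.1) as a Riemann sum; the integrand is monotone and integrable near zero. The function $\theta\mapsto\int_0^\theta\log(2\sin u)\,du$ vanishes at $0$, $\pi/2$ and $\pi$. It is strictly convex on $(0,\pi/2)$ and strictly concave on $(\pi/2,\pi)$, which gives its sign. ∎

*Remark 4.* At $\beta=0$ the boundary costs a factor that is linear in $k$. By (d), an error whose order is a fixed fraction of $k$ makes the cost exponential in $k$. An error whose order is a fixed multiple $b>1$ of $k$ turns it into an exponential gain.

## 5. The cases of a shoulder and of unsigned data

Two features of distance sampling lead to the remaining constants. The shoulder condition $f^{(1)}(0)=0$ is commonly assumed, and recorded distances are not negative. We keep $l=0$, so that $r=(2k-1)/(2m)$, and put
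$$s_a=\frac{\sin^2((2k-1-a)\gamma)}{\sin^2(a\gamma)},\qquad1\le a<k.$$
Each $s_a$ exceeds one, because $a<2k-1-a$ and $(2k-1)\gamma<\pi$.

THEOREM 4. *Let Assumptions 1 and 2 hold with $x=0$ and $l=0$.*

(a) *In Problem II, $V/V_0=\rho(k,\beta)/\prod_{a\in J}s_a$. In particular, for $k=2$ the shoulder condition divides the asymptotic minimax risk by $4\cos^2\gamma$.*

(b) *In Problem III,*
$$\frac V{V_0}=2^{1+r}\prod_{\substack{a<k,\ a\text{ odd}\\a\notin J}}s_a.\tag{5.1}$$

PROOF. Part (a) follows from (3.13).

For (b), let $C(t)=\phi_{v^\circ}(t)=\int_0^\infty v(u)\cos(tu)\,du$. Integration by parts shows that $t^kC(t)-P(t)$ is, up to sign, the sine or cosine transform of $v^{(k)}$. Here $P(t)=\sum_a\pm v^{(a)}(0)t^{k-1-a}$, and $a$ runs over the indices in (5.1). Put $C_P=t^{2m-k}P/(1+t^{2m})$. Then $v(0)=\frac2\pi\int_0^\infty C$, and
$$\begin{aligned}2\|Av\|^2+\|v^{(k)}\|^2&=\frac2\pi\int_0^\infty\{t^{-2\beta}C^2+(t^kC-P)^2\}\,dt\\&=\frac2\pi\int_0^\infty\Big\{(t^{-2\beta}+t^{2k})(C-C_P)^2+\frac{P^2}{1+t^{2m}}\Big\}\,dt.\end{aligned}$$

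Every pair $(C,P)$ that makes this integral finite comes from some $v\in\mathcal H$. To see this, subtract from $C$ the cosine transform of a smooth function of compact support with the odd derivatives prescribed by $P$. What remains is the transform of an even function in $W^k(\mathbb R)$.

We may therefore optimize separately over $C-C_P$ and $P$. With $V(\lambda)$ as in (3.2), formula (3.8) gives
$$mV(2)=\frac1{\sin((2k-1)\gamma)}+y^TH^{-1}y,\qquad y_a=\frac1{\sin(a\gamma)},\quad H_{aa'}=\frac1{\sin(x_a+x_{a'})},$$
where $x_a=(k-\frac12-a)\gamma$. Adjoin the point $x_*=-(k-\frac12)\gamma$. Then $y_a=-1/\sin(x_a+x_*)$, so $mV(2)$ is minus the Schur complement (3.14) at the new point. Hence $mV(2)=\prod_as_a/\sin(\pi r)$. By (3.2), $V=2^rV(2)$, and (5.1) follows. ∎

*Remark 5.* The ratio (5.1) exceeds $2$ for every $\beta$. The endpoint therefore beats the interior constant $V_0$ only when signs are recorded. For $\beta>0$ the normalization $\psi_n$ is the same in Problems II and III, so the quotient of their constants is the exact loss from discarding signs. For fixed $k$ it grows like a constant multiple of $\beta^{2k-1}$.

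## 6. Examples

*Example 1.* Table 1 evaluates the formulas for $k=2$ and $l=0$. Solving $\rho(k,\beta)=1$ gives $\beta_1\approx3.76$ and $\beta_2\approx5.20$.

Table 1. Values of $V/V_0$ for $k=2$, $l=0$.

| | $\beta=1$ | $\beta=2$ | $\beta=4$ | $\beta=6$ | $\beta=10$ |
|---|---|---|---|---|---|
| Endpoint | 6.00 | 4.00 | 1.61 | 0.75 | 0.24 |
| Endpoint, shoulder | 2.00 | 1.17 | 0.43 | 0.20 | 0.06 |
| Unsigned | 8.49 | 8.86 | 8.88 | 8.76 | 8.58 |
| Unsigned, shoulder | 2.83 | 2.59 | 2.38 | 2.28 | 2.18 |

*Example 2.* The simulations of Zhang and Karunamuni (2000) use double exponential errors and second order smoothness. For $k=\beta=2$ and $l=0$ we have $r=3/8$, and the endpoint costs exactly a factor $4$ in asymptotic minimax risk. The shoulder condition saves a factor $2+\sqrt2$, which is equivalent to a sample about $26$ times as large. Discarding signs costs a factor $2^{-5/8}(2+\sqrt2)\approx2.21$, which takes a sample about $8.3$ times as large to offset.

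The proofs also describe the best kernel for this case. In Lemma 5,
$$M(s)=\frac{s^4}{D(s)},\qquad D(s)=\Big(s^2+2s\sin\frac\pi8+1\Big)\Big(s^2+2s\cos\frac\pi8+1\Big).$$
In Problem II with $J=\emptyset$ we have $V=1/(2\cos\frac\pi8)$. The representer $e$ of $\ell$ is $v_P$ with $P(s)=Vs-2^{-1/2}$, and then $Q(s)=Vs+2^{-1/2}$. Let $w$ be the function on $[0,\infty)$ with Laplace transform $Q/D$, extended by zero. Since $\Lambda=-d^2/du^2$, the kernels constructed for (3.5) have $K''\to w$ in $L^2$ as $\eta\to0$. The limiting kernel is
$$K(u)=\int_{\max(u,0)}^\infty(y-u)\,w(y)\,dy.$$
It is a damped oscillation on the support of $f$, and it continues as a straight line beyond the endpoint.
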